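# The Auxiliary Dimension for Entanglement-Breaking Channels With Unreliable Entanglement Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of an entanglement-breaking channel with unreliable entanglement assistance has a single-letter formula, in which one auxiliary entangled state serves all letters. For input dimension $d$, local dimension $d(d^2+1)$ was stated to suffice for this state. We show that this is false for every $d\ge2$: the worst-case dimension is exactly $d^{\,d^2+1}$. If a rate loss $\delta$ is tolerated, the worst case is $d^{\Theta(\log(1/\delta))}$, for large $d$ and $e^{-d^{1/8}}\le\delta\le\delta_0$, where $\delta_0>0$ is an absolute constant. These bounds concern the auxiliary state in the formula. The capacity theorem itself is unaffected.

## I. Introduction

Shared entanglement increases communication rates, but it does not always reach the receiver. Pereg, Deppe, and Boche [2] introduced a model in which Alice encodes without knowing whether it has. Bob always decodes a message at a guaranteed rate $R$. If he holds his share of the entanglement, he also decodes a second message at an excess rate $R'$.

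Pereg [1] proved that, for entanglement-breaking channels, the capacity region is given by a single-letter formula. The formula optimizes over a classical letter $X$, an entangled state $\varphi_{G_1G_2}$, and an encoder for each letter. The state cannot depend on the letter, because it is distributed before the message is chosen. The characterization is completed in [1, Lemma 5] by the bounds
$$|\mathcal X|\le d^2+1,\qquad \dim G_1=\dim G_2\le d(d^2+1),$$
where $d$ is the input dimension. The first bound is from [2]. We ask how far these bounds can be improved.

Cardinality bounds for classical auxiliaries usually follow from Carathéodory's theorem. Quantum auxiliaries are harder to control. Beigi and Gohari [3] studied this difficulty, and a strict dimension hierarchy was recently obtained for a different optimization problem [4]. We know of no earlier lower bound for the formula in [1].

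In this work, we determine both worst-case sizes. The cardinality bound is tight for every $d\ge2$. The dimension bound is incorrect, and the optimal bound is $d^{\,d^2+1}$. Already for a qubit input, dimension $32$ can be necessary, rather than $10$. We also show that no polynomial in $d$ approximates the region with a loss that vanishes as $d$ grows. Both lower bounds use measurement channels.

The analysis links the problem to entanglement transformations without communication. Such transformations are strongly restricted [5–7], and exact conversion of pure states requires a factorization of the Schmidt vector [8]. We construct channels whose optimal rates force many such factorizations at once. As a by-product, we find the size of a pure state from which every two-qudit pure state can be extracted locally. For large $d$ and errors $\delta$ in the range above, it is $\Theta(\log d\,\log(1/\delta))$ qubits. In embezzlement [9], where the source must also be returned, the number of qubits grows as a power of $1/\delta$.

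### Illustrative Metaphor

A supplier must fill a crate before learning whether the customer will repack it in boxes of 2, 3, 5, or 7 items, with nothing left over. One box of each kind makes 17 items, but the crate must hold 210. Here the crate is the shared state, and the box sizes are the spectra of the optimal channel inputs. Our main task is to find a channel with as many "coprime" optimal inputs as possible.

## II. Coding with Unreliable Assistance

### A. Notation and Information Measures

Logarithms are natural, and all systems are finite-dimensional. We write $H$ for entropy, $h$ for binary entropy, and $D(\cdot\|\cdot)$ for relative entropy. For a channel $\mathcal N_{A\to B}$, let $I(\rho,\mathcal N)$ be the mutual information between $B$ and a purifying reference of the input $\rho$. A finite POVM $\{M_y\}$ defines a measurement channel $\mathcal M$ with classical output $Y$. Such channels are entanglement breaking.

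For nonnegative vectors, $\operatorname{dist}(v,v')$ denotes the $\ell_1$ distance after sorting in decreasing order and padding with zeros. The spectra of states $\rho,\sigma$ are within distance $\|\rho-\sigma\|_1$ of each other [10].

### B. The Capacity Formula

A *scheme* consists of a pmf $p_X$, a state $\varphi_{G_1G_2}$, and channels $\mathcal F^{(x)}_{G_1\to A}$. It defines
$$\omega_{XBG_2}=\sum_xp_X(x)|x\rangle\langle x|\otimes(\mathcal N\mathcal F^{(x)}\otimes\mathrm{id})(\varphi).$$
Let
$$\mathcal R(\mathcal N)=\bigcup_{\text{schemes}}\{(R,R'):\ 0\le R\le I(X;B)_\omega,\ \ 0\le R'\le I(G_2;B|X)_\omega\}.\tag{1}$$
For an entanglement-breaking channel, this is the capacity region with unreliable entanglement assistance [1, Theorem 1].

Let $\mathcal R^{d_0}(\mathcal N)$ be the same union restricted to $\min(\dim G_1,\dim G_2)\le d_0$, with no restriction on $|\mathcal X|$.

**Definition 1.** For $\delta\ge0$, let $\Delta(d,\delta)$ be the least $d_0$ with the following property. For every entanglement-breaking channel $\mathcal N$ of input dimension $d$ and every $(R,R')\in\mathcal R(\mathcal N)$, some $(R_1,R_1')\in\mathcal R^{d_0}(\mathcal N)$ satisfies $R_1\ge R-\delta$ and $R_1'\ge R'-\delta$.

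The region $\mathcal R^{d_0}$ is exhausted by pure states of Schmidt rank at most $d_0$. Indeed, giving a purifying system to the party with the larger dimension lowers neither rate.

For a pure scheme, let $\Lambda$ be the vector of nonzero squared Schmidt coefficients, and write $G\equiv G_2$. Dilate each encoder to an isometry $G_1\to AE$, where Alice discards $E$. This gives pure states $\tau^x_{GAE}$ whose marginals $\tau^x_{AE}$ *all have nonzero spectrum $\Lambda$*. Conversely, any family of states $\tau^x_{AE}$ with this spectrum arises from a pure scheme.

For a pure state $\tau_{GAE}$, we have $I(GE;B)=I(\tau_A,\mathcal N)$ and $I(E;B|G)\le I(E;A|G)=I(E;A)$. Hence
$$I(\tau_A,\mathcal N)-I(A;E)_\tau\le I(G;B)\le I(\tau_A,\mathcal N).\tag{2}$$

## III. Results

### A. Dimension Theorems

**Theorem 1.** For every $d\ge2$,
$$\Delta(d,0)=d^{\,d^2+1}.$$
Moreover, there are a rank-one measurement channel of input dimension $d$ and a pair in its capacity region such that every scheme attaining this pair has $|\mathcal X|\ge d^2+1$ and $\dim G_1,\dim G_2\ge d^{\,d^2+1}$.

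**Theorem 2.** There are absolute constants $c,C,\delta_0>0$ such that:

(a) for $d\ge2$ and $0<\delta\le\frac12$, we have $\Delta(d,\delta)\le d^{\,C\log(1/\delta)}$;

(b) for sufficiently large $d$ and $e^{-d^{1/8}}\le\delta\le\delta_0$, we have $\Delta(d,\delta)\ge d^{\,c\log(1/\delta)}$.

The proofs are given in Section IV. The upper bounds hold for the region (1) of every channel, entanglement breaking or not.

**Remark 1.** The proof of [1, Lemma 5] transfers the discarded system $E$ to Bob. After this transfer, Bob's marginal may depend on $x$, so the encoded states need not come from a common $\varphi$ of the stated dimension. What that argument supports is the ensemble form below. The capacity theorem of [1] does not use the dimension bound.

### B. Equivalent Characterization

**Lemma 3.** For every channel of input dimension $d$, the region $\mathcal R(\mathcal N)$ is the union of the rectangles
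$$0\le R\le I(X;B),\qquad 0\le R'\le\sum_xp_xI(\rho_x,\mathcal N)\tag{3}$$
over input ensembles $\{p_x,\rho_x\}$ of at most $d^2+1$ states. It equals $\mathcal R^{d_0}(\mathcal N)$ for $d_0=d^{\,d^2+1}$.

*Proof.* By (2), every scheme is dominated by its input ensemble. The map $\rho\mapsto(\rho,H(\mathcal N(\rho)),I(\rho,\mathcal N))$ has a connected compact image in an affine space of dimension $d^2+1$. By the Fenchel–Eggleston theorem, $d^2+1$ states therefore suffice, as in [2].

Conversely, given an ensemble, share the tensor product of purifications of all the $\rho_x$, and let Alice transmit her part of the $x$th factor (cf. [1, App. A]). ∎

### C. Common Multiples of Spectra

The next four lemmas are proved in Appendix A. The first shows that, for suitable measurements, correlation between the input and the discarded system costs rate.

**Lemma 4.** Let $\{M_y\}$ be a rank-one POVM. Then $I(\rho,\mathcal M)=H(\rho)$. Suppose further that $\sigma$ is a full-rank state and, for some $c>0$,
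$$K(\omega)\equiv\sum_y\frac{\operatorname{Tr}M_y\omega}{\operatorname{Tr}M_y\sigma}\,M_y\ge c\,\mathbb 1\quad\text{for every state }\omega.\tag{4}$$
Then every pure state $\tau_{GAE}$ satisfies
$$H(\tau_A)-I(G;Y)+D(\tau_A\|\sigma)-D(\mathcal M(\tau_A)\|\mathcal M(\sigma))\ge\frac{c^2}{16}\|\tau_{AE}-\sigma\otimes\tau_E\|_1^2.\tag{5}$$

**Lemma 5.** Let $\lambda_1,\dots,\lambda_m$ be positive probability vectors of length $d$. Suppose the $m(d-1)$ numbers $\log(\lambda_{x,i}/\lambda_{x,d})$, $i<d$, are linearly independent over $\mathbb Q$. If, for every $x$, a positive vector $\Lambda$ is a rearrangement of $\lambda_x\otimes\gamma_x$ for some $\gamma_x$, then $\Lambda$ has at least $d^m$ distinct entries.

For $j\in[n]$, define $n_j=\lceil n^{1+j/n}\rceil\le n^2$ and the state
$$\sigma_j=\frac12\oplus\frac{\mathbb 1_{n_j}}{2n_j}\quad\text{on}\quad Q_j=\mathbb C\oplus\mathbb C^{n_j}.\tag{6}$$

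**Lemma 6.** Let $n,k$ be integers with $\log n\ge35$ and $1\le k\le n/2$. Let $\Lambda$ be a probability vector with at most $n^{k/35}$ entries. Suppose that for at least $n/2$ values of $j$, some probability vector $\gamma_j$ satisfies $\operatorname{dist}(\Lambda,\operatorname{spec}(\sigma_j)\otimes\gamma_j)\le\zeta$. Then $\zeta\ge16\cdot174^{-k}$.

**Lemma 7.** Let $d\ge2$, $k\ge1$, and $M\ge3$ be integers, and put $\epsilon=(3/4)^k$. There is a probability vector $\Lambda$ with at most $M^3(2d)^{2k}$ entries such that, for every probability vector $\lambda$ of length $d$, some finite probability vectors $\gamma,\gamma'$ satisfy
$$\operatorname{dist}\big(\Lambda,\ (1-\epsilon)\lambda\otimes\gamma\ \oplus\ \epsilon\gamma'\big)\le12/M.$$

**Corollary 8.** Consider the least Schmidt rank of a pure state from which local channels, without communication, can produce every pure state on $\mathbb C^d\otimes\mathbb C^d$ within trace distance $\delta$. It obeys bounds of the form in Theorem 2, in the respective parameter ranges.

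*Proof.* For the upper bound, choose $M=O(\delta^{-2})$ and $k=O(\log(1/\delta))$ with $12/M+2\epsilon\le\delta^2$. By Lemma 7, local isometries give overlap at least $1-\delta^2/2$ with the target tensored with another pure state.

For the lower bound, take $n=\lfloor\sqrt{d-1}\rfloor$, and use purifications of the $\sigma_j$ as targets. After dilating the local channels, the output is within $2\sqrt\delta$ in trace norm of the target tensored with a pure state. Apply Lemma 6 with $\zeta=2\sqrt\delta$ and $k=\lfloor\log(1/\delta)/(2\log174)\rfloor$. ∎

## IV. Analysis

### A. Proof of Theorem 1

Lemma 3 gives the upper bound. For the lower bound, put $m=d^2+1$ and $f(u)=u\log(du)$. For a POVM $M_y=w_y\psi_y$, where the $\psi_y$ are pure states, define
$$\Gamma_w(\rho)=H(\rho)+tD(\mathcal M(\rho)\|\mathcal M(\mathbb 1/d))=H(\rho)+t\sum_yw_yf(\operatorname{Tr}\psi_y\rho).\tag{7}$$
Call a tuple of full-rank states $(\rho_1,\dots,\rho_m)$ *generic* if

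1. its sorted spectra satisfy the independence hypothesis of Lemma 5;
2. the $m$ vectors $(\rho_x,H(\rho_x))$ are linearly independent.

Non-generic tuples form a null set. For condition 1, the spectra have a joint density and there are countably many rational relations. For condition 2, the determinant is real analytic. By strict concavity, it is nonzero when the first $d^2$ states form a basis and $\rho_m$ is their average.

We construct $t>0$ and a POVM for which the maximizers of (7) form a generic $m$-tuple.

**Step 1: Locations.** There is a basis $\theta_1,\dots,\theta_{d^2}$ of the Hermitian matrices, consisting of pure states, in which $\mathbb 1/d$ has positive coefficients. To obtain it, take any basis of pure states with sum $S$, conjugate by $S^{-1/2}$, and normalize. Let $\theta_m$ be another pure state.

Choose relatively open neighborhoods $U_x$ of $\theta_x$ in the state space, with disjoint closures that exclude $\mathbb 1/d$. If they are small enough, then for any $\rho_x\in U_x$ there is a pmf with
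$$p_x>0\ \text{ for all }x,\qquad\sum_{x=1}^mp_x\rho_x=\mathbb 1/d.\tag{8}$$
Indeed, take $p_m$ small and solve for the other coefficients.

**Step 2: Continuous measurements.** Let $\Omega$ be the manifold of pure states, with invariant probability measure $d\psi$. Define
$$(T\beta)(\rho)=\int\beta(\psi)f(\operatorname{Tr}\psi\rho)\,d\psi.$$
We use the harmonic decomposition $L^2(\Omega)=\bigoplus_{k\ge0}\mathcal P_k$ [11]. Finite sums are dense in $C(\Omega)$, and $\mathcal P_0\oplus\mathcal P_1$ consists of the functions linear in $\psi$. By the Funk–Hecke and Rodrigues formulas, $T$, evaluated on $\Omega$, acts on $\mathcal P_k$ as a nonzero multiple of the scalar
$$\int_0^1f(u)\frac{d^k}{du^k}\big[u^k(1-u)^{k+d-2}\big]du=(k-2)!\int_0^1u(1-u)^{k+d-2}du>0,\qquad k\ge2.$$
The equality follows from $k$ integrations by parts, whose boundary terms vanish.

Take a continuous $g_x:\Omega\to[0,1]$ supported in $U_x$, with $g_x(\theta_x)=1$. Shrinking its support makes its component in $\mathcal P_0\oplus\mathcal P_1$ uniformly small. Hence there is a real finite sum $\beta_x$ of harmonics of degree at least two with $|T\beta_x-g_x|<1/(2m)$ on $\Omega$. For small $\eta>0$, the densities $\mu_x=d+\eta\beta_x$ are positive, and $\int\mu_x(\psi)\psi\,d\psi=\mathbb 1$.

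For a pmf $a$ on $[m]$, let $F_a=\sum_xa_xT\mu_x$. This function is strictly convex on the state space, so its maximizers are pure. On $\Omega$, it equals a constant plus $\eta\sum_xa_xT\beta_x$. The last sum exceeds $1/(2m)$ at some $\theta_x$, and is below $1/(2m)$ outside $\bigcup_{x:a_x>0}U_x$. Thus all maximizers lie in this union.

The pairs $(a,\rho)$ with $\rho$ outside the union form a compact set. Therefore, for some $\kappa>0$,
$$F_a(\rho)\le\max F_a-\kappa\qquad\text{whenever }\rho\notin\bigcup_{x:a_x>0}U_x.\tag{9}$$
Fix $t>3\log d/\kappa$.

**Step 3: Finitely many outcomes.** Draw $\psi_1,\psi_2,\dots$ independently from $d\psi$, and let
$$\mathcal W=\Big\{w\in\mathbb R^N:\ \sum_{y\le N}w_y\psi_y=\mathbb 1\Big\}.$$
Almost surely, $N^{-1}\sum_y\mu_x(\psi_y)\psi_y\to\mathbb 1$, and the map $C\mapsto N^{-1}\sum_y\operatorname{Tr}(C\psi_y)\psi_y$ converges to an invertible map. So there are Hermitian $C_x\to0$ for which the weights
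$$w^x_y=\big(\mu_x(\psi_y)+\operatorname{Tr}C_x\psi_y\big)/N$$
belong to $\mathcal W$. By the uniform law of large numbers, for large $N$,
$$0<w_y^x<\frac1{td},\qquad\max_\rho\Big|\sum_yw_y^xf(\operatorname{Tr}\psi_y\rho)-T\mu_x(\rho)\Big|<\frac\kappa3.\tag{10}$$
Two further properties hold almost surely for large $N$. The first is standard, and the second is proved in Appendix B.

- **(P1)** Any $d$ of the vectors defining the $\psi_y$ are linearly independent.
- **(P2)** For $r\in\{m,m+1\}$ and *all* distinct full-rank states $\rho_1,\dots,\rho_r$ different from $\mathbb 1/d$, the map
$$w\mapsto\Big(\sum_yw_y\psi_y,\ \Big(\sum_yw_y\psi_y\log(d\operatorname{Tr}\psi_y\rho_x)\Big)_{x\le r}\Big)$$
sends $\mathbb R^N$ onto the space of $(r+1)$-tuples of Hermitian matrices.

Fix such a sample, with $N\ge2d$.

**Step 4: An $m$-fold tie.** The inequalities (10) persist when all $w^x$ are translated by a sufficiently small vector $v$ parallel to $\mathcal W$. Fix such a $v$, and set $w(a)=v+\sum_xa_xw^x$. By (9), (10), and $0\le H(\rho)/t<\kappa/3$, every maximizer of $\Gamma_{w(a)}$ lies in $\bigcup_{x:a_x>0}U_x$.

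Consider the closed sets
$$\mathcal C_x=\{a:\Gamma_{w(a)}\text{ has a maximizer in }\overline{U_x}\}.$$
Each face of the simplex is covered by the sets indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma [12], the $\mathcal C_x$ have a common point. Thus, for each small $v$, there is $w=w(a)$ such that $\Gamma_w$ has a maximizer in every $U_x$.

All maximizers have full rank. Otherwise, mix a maximizer $\rho$ with a pure state in its kernel, with weight $\alpha$. The entropy gains $\alpha\log(1/\alpha)+O(\alpha)$. By (P1), at most $d-1$ outcomes have $\operatorname{Tr}\psi_y\rho=0$, and each loses at most $tw_y\alpha\log(1/\alpha)+O(\alpha)$. The other terms change by $O(\alpha)$. As $tw_y<1/d$, the total change is positive for small $\alpha$, a contradiction.

Consequently, each maximizer satisfies the Lagrange condition
$$t\sum_yw_y\psi_y\log(d\operatorname{Tr}\psi_y\rho)-\log\rho=V\mathbb 1.\tag{11}$$
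Taking the trace against $\rho$ gives $V=\max\Gamma_w$.

**Step 5: A generic tie.** For $r\in\{m,m+1\}$, let $\mathcal Z_r$ be the set of $(\rho_1,\dots,\rho_r,V,w)$ such that the states are as in (P2), $w\in\mathcal W$, and each state satisfies (11). By (P2), for fixed states and $V$, the solutions $w$ form an affine space of dimension $N-(r+1)d^2$, which varies smoothly. Hence $\mathcal Z_r$ is a manifold of dimension
$$r(d^2-1)+1+N-(r+1)d^2=\dim\mathcal W-(r-1).$$

Let $\mathcal L$ be the span of the differences $w^x-w^1$, so that $\dim(\mathcal W/\mathcal L)\ge\dim\mathcal W-(m-1)$. Project $\mathcal Z_r$ to $\mathcal W/\mathcal L$ through its last coordinate. The image of $\mathcal Z_{m+1}$ is null, by dimension. The non-generic part of $\mathcal Z_m$ is null in $\mathcal Z_m$, so its image is null as well.

As $v$ varies, the cosets $v+w^1+\mathcal L$ fill an open set. Choose $v$ whose coset avoids both null sets. The weights $w$ from Step 4 lie in this coset. So $\Gamma_w$ has exactly $m$ maximizers $\rho_x\in U_x$, and they form a generic tuple.

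**Step 6: The rate pair.** Let $\mathcal M$ be the resulting channel, and take $p$ from (8). By Lemmas 3 and 4, the pair
$$R=\sum_xp_xD(\mathcal M(\rho_x)\|\mathcal M(\mathbb 1/d)),\qquad R'=\sum_xp_xH(\rho_x)$$
lies in $\mathcal R(\mathcal M)$. It satisfies $tR+R'=V$.

Consider a pure scheme with letter probabilities $q_z>0$, average input $\bar\tau$, and information quantities $R_1\ge R$ and $R_1'\ge R'$. We have
$$tR_1+R_1'=\sum_zq_z\Gamma_w(\tau_A^z)-\sum_zq_z\big[H(\tau_A^z)-I(G;Y)_{\tau^z}\big]-tD(\mathcal M(\bar\tau)\|\mathcal M(\mathbb 1/d))\le V.$$
Equality must hold. Thus $R_1'=R'$, each $\tau_A^z$ is one of the $\rho_x$, and $I(G;Y)_{\tau^z}=H(\tau_A^z)$. Also $\bar\tau=\mathbb 1/d$, since the $\psi_y$ span the Hermitian matrices. By condition 2, the letters with input $\rho_x$ have total probability exactly $p_x>0$. In particular, $|\mathcal X|\ge m$.

Condition (4) holds for $\sigma=\rho_x$ with some $c>0$. Indeed, by (P1), at most $d-1$ terms of $K(\omega)$ vanish and the remaining vectors span $\mathbb C^d$. So $K(\omega)$ is positive definite on the compact state space.

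Now (5) gives $\tau^z_{AE}=\rho_x\otimes\tau_E^z$ whenever $\tau_A^z=\rho_x$. Hence $\Lambda$ satisfies the hypothesis of Lemma 5 and has at least $d^m$ entries. ∎

### B. Proof of Theorem 2(b)

**The channel.** Fix $n$ with $\log n\ge35$. Set $\ell=4\log n$ and $t=1+\frac1{256}$. The input space is $\mathbb C^{n^4}\otimes\bigoplus_{j\le n}Q_j$, of dimension at most $2n^7$.

The *phase measurement* on $\mathbb C^r$ has elements $4^{-r}|v\rangle\langle v|$, for $v\in\{\pm1,\pm i\}^r$. The channel measures the first factor in its standard basis, obtaining $L$, and measures the block index $J$. It outputs $J$ and a fair coin, and then proceeds as follows.

- On heads, it outputs the result $Y$ of the phase measurement on $Q_J$.
- On tails, it measures and outputs the summand $b$ of $Q_J$, with $b=0$ for $\mathbb C$ and $b=1$ for $\mathbb C^{n_J}$. It also outputs $L$ with probability $q_{J,b}=1-b\log n_J/(t\ell)\ge\frac12$, and an erasure symbol otherwise.

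Rewarding a measurement outcome with extra classical bits is an idea from Shor's channel extension [13].

Take $X=(J,L)$ uniform and input $\sigma_J$ in (3). This gives
$$R=\log n+\frac\ell2-\frac{\mathbb E\log n_J}{4t},\qquad R'=\log2+\frac{\mathbb E\log n_J}4.$$
Thus $\mathcal R(\mathcal N)$ contains a pair with $tR+R'=V\equiv t\log n+t\ell/2+\log2$.

**The phase measurement.** Since $\sigma_j$ is diagonal, its outcome is uniform. Averaging over the phases in (4) gives $K(\omega)=\mathbb 1+\omega-\operatorname{diag}\omega$. For unit vectors $u,\psi$, put $z_i=\bar u_i\psi_i$, so that $\sum|z_i|\le1$. Then
$$\sum_{i\ne i'}z_i\bar z_{i'}\ge-\min\Big\{\sum_i|z_i|^2,\ 1-\sum_i|z_i|^2\Big\}\ge-\frac12.$$
Hence (4) holds with $c=\frac12$. Bounding relative entropy by the $\chi^2$ divergence also gives
$$D(\mathcal M(\omega)\|\mathcal M(\sigma_j))\le\operatorname{Tr}\omega K(\omega)-1=\|\omega-\operatorname{diag}\omega\|_2^2\le\|\omega-\sigma_j\|_1^2.\tag{12}$$

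**Stability.** Consider a pure scheme, with $R=I(X;B)$ and $R'=I(G;B|X)$. Let $W=(X,J,L)$. Given $W$, the state $\tau$ of $GQE$, where $Q=Q_J$, is pure. Define
$$s=\Pr(b=1|W),\qquad\zeta_W=\|\tau_{QE}-\sigma_J\otimes\tau_E\|_1,$$
$$D_Y=D(\mathcal M(\tau_Q)\|\mathcal M(\sigma_J)),\qquad D_b=\log2-h(s).$$
Then $D_Y\le\zeta_W^2$ by (12), and $D_b\le(2s-1)^2\le\zeta_W^2$.

Bob always receives $J$. By erasing further, he can arrange to receive $L$ with probability exactly $\frac14$, independently of $W$. So $I(JL;B|X)\ge\frac14H(JL|X)$. Combining $R=I(W;B)-I(JL;B|X)$ with $R+R'\le I(WG;B)$ yields
$$tR+R'\le tI(W;B)+I(G;B|W)-2^{-10}H(JL|X).\tag{13}$$
Compare the output, given $J$, with the output for uniform $L$ and input $\sigma_J$. This gives
$$I(W;B)\le H(J)+\tfrac12\mathbb E\Big[D_Y+D_b+\ell-\frac st\log n_J\Big].\tag{14}$$
For $I(G;B|W)$, the tails branch contributes at most $h(s)=\log2-D_b$. For the heads branch, use (5) and $H(\tau_Q)+D(\tau_Q\|\sigma_J)=\log2+s\log n_J$. Thus
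$$I(G;B|W)\le\tfrac12\mathbb E\Big[2\log2+s\log n_J-D_Y-D_b-\frac{\zeta_W^2}{64}\Big].\tag{15}$$
Insert (14) and (15) in (13). The terms $s\log n_J$ cancel, and $\frac{t-1}2(D_Y+D_b)\le\zeta_W^2/256$. We obtain
$$tR+R'\le V-2^{-10}\eta,\qquad\eta\equiv\mathbb E\zeta_W^2+H(JL|X)+\log n-H(J).\tag{16}$$

**The shared spectrum.** Suppose the Schmidt rank is at most $n^{k/35}$, for an integer $1\le k\le n/2$. We claim that $\eta\ge2^{-15k}$. We may assume $\eta\le\frac18$.

Since $1-p\le-\log p$, we have $\mathbb E[\zeta_W^2+1-p(J,L|X)]\le\eta$. The bracket is therefore at most $4\eta$ with probability at least $\frac34$. Call such values of $W$ good. By Pinsker's inequality, $J$ is within total variation $\frac14$ of uniform. So at least $n/2$ indices $j$ occur in good triples $(x,j,l)$.

For a good triple, the gentle measurement lemma gives
$$\big\|\tau^x_{AE}-|l\rangle\langle l|\otimes\sigma_j\otimes\tau_E\big\|_1\le2\sqrt{1-p(j,l|x)}+\zeta_W\le5\sqrt\eta.$$
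The state $\tau^x_{AE}$ has spectrum $\Lambda$. Lemma 6 now gives $5\sqrt\eta\ge16\cdot174^{-k}$, and the claim follows from $174^2<2^{15}$.

By (16), such schemes satisfy $tR+R'\le V-2^{-15k-10}$. They cannot approximate the pair above within $\delta\le2^{-15k-12}$.

We may enlarge the input to any dimension $d\ge2n^7$, by first applying a channel onto the original input space that acts as the identity on it. This changes none of the regions. Choose
$$n=\lfloor(d/2)^{1/7}\rfloor,\qquad k=\lfloor(\log_2(1/\delta)-12)/15\rfloor.$$
In the stated range, $1\le k\le n/2$, and $\Delta(d,\delta)>n^{k/35}\ge d^{\,c\log(1/\delta)}$. ∎

### C. Proof of Theorem 2(a)

Lemma 7 supplies an input uncorrelated with $E$, except on a branch of probability $\epsilon$. On that branch we use the harmonic vector of van Dam and Hayden [9], which keeps the loss independent of $d$.

Let $M$ be a multiple of $d$, and let $S_d=\sum_{a\le d}1/a\ge\log d+\frac12$. Let $\Lambda'$ have the $dM$ entries $1/(aS_dM)$, indexed by $(a,u)\in[d]\times[M]$.

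Consider a pmf $\lambda_i=M_i/M$ on $[d]$, with integers $M_i$. Assign $M_i$ values of $u$ to $i$, and number the entries assigned to $i$ in decreasing order by $z$. This rearranges $\Lambda'$ into a joint pmf of $(i,z)$, with marginal $\lambda$ and
$$p(z|i)\le\frac1{S_d\max(z,M_i)}.$$
Compare with the pmf on $[dM]$ proportional to $1/\max(z,M/d)$. Its normalizing sum is at most $1+2\log d\le2S_d$. Hence
$$I(i;z)\le\log2+\sum_i\lambda_i\log\max\Big\{1,\frac1{d\lambda_i}\Big\}\le\log2+\frac1e<2.\tag{17}$$

Let the shared spectrum be $\Lambda\otimes\Lambda'$, with $\Lambda$ from Lemma 7. Take an ensemble as in Lemma 3. For each of its states $\rho$, round the eigenvalues to multiples of $1/M$. This gives a state $\rho'$ with spectrum $\lambda$ and $\|\rho-\rho'\|_1\le d/M$.

Construct $\tilde\tau_{AE}$ from two branches with orthogonal supports on $E$:

- with probability $1-\epsilon$, take $\rho'$ on $A$ and an independent state of spectrum $\gamma\otimes\Lambda'$ on $E$;
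- with probability $\epsilon$, place $i$ in $A$, in the eigenbasis of $\rho'$, and place $z$ and an independent state of spectrum $\gamma'$ in $E$.

Both branches have marginal $\rho'$, so $I(A;E)_{\tilde\tau}\le2\epsilon$ by (17). The spectrum of $\tilde\tau$ is within $12/M$ of $\Lambda\otimes\Lambda'$. Replace its eigenvalues by the latter, enlarging $E$ if needed. We obtain an admissible state $\tau_{AE}$ with $\|\tau-\tilde\tau\|_1\le12/M$.

We use the continuity bound of [14]: for states at trace distance at most $u\le1$, the conditional entropy $H(S|S')$ changes by at most $2u\log\dim S+(1+u)h(u/(1+u))$. Apply it to $I(A;E)$, to $I(X;B)$ with $|\mathcal X|\le d^2+1$, and to $I(\rho,\mathcal N)$. For the last quantity, choose purifications with a $d$-dimensional reference at distance $O(\sqrt{d/M})$. By (2), each rate falls short by at most
$$2\epsilon+O\big((d/M)^{1/4}\log d\big).$$
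This is at most $\delta$ for suitable $k=O(\log(1/\delta))$ and $M=O(d^5/\delta^4)$. The Schmidt rank is at most $dM^4(2d)^{2k}=d^{\,O(\log(1/\delta))}$. ∎

## V. Example

Consider the qubit depolarizing channel $\mathcal N(\rho)=\lambda\rho+(1-\lambda)\mathbb 1/2$ in the entanglement-breaking range $0<\lambda\le\frac13$. Its capacity region is given in closed form in [1, Eq. (16)]. The converse there uses the step in Remark 1 to conclude that all inputs may be taken to have the same spectrum. By Section IV A, that conclusion fails for some qubit channels. We verify that it holds for this one.

For an input of Bloch length $r$, put
$$a(r)=\log2-h\Big(\frac{1+\lambda r}2\Big),\qquad b(r)=a(r)+I(\rho,\mathcal N).$$
Let $p=(1+\lambda)/2$, $\kappa=\lambda^2/p^2$, and $x=r^2$. The joint state of the output and reference has eigenvalues
$$\frac{(1-p)(1\pm r)}2,\qquad\frac p2\Big(1\pm\sqrt{\kappa+(1-\kappa)x}\Big).$$
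Write
$$F(x)=\frac{\operatorname{artanh}\sqrt x}{\sqrt x}=\int_1^\infty\frac{dz}{2\sqrt z\,(z-x)}.$$
Differentiation gives $a'(r)=\lambda^2rF(\lambda^2x)$ and $-b'(r)=pr[F(x)-(1-\kappa)F(\kappa+(1-\kappa)x)]$. After linear changes of variable,
$$-\frac{b'(r)}{a'(r)}=\frac p\lambda\cdot\frac{\int g\,d\nu_x}{\nu_x([\lambda^{-2},\infty))},\qquad g(z)=1-\frac{1-\kappa}{\sqrt{1-\kappa+\kappa/z}},$$
where $\nu_x$ is the probability measure on $[1,\infty)$ proportional to $dz/(\sqrt z(z-x))$.

The function $g$ is positive and decreasing. For $x'>x$, the likelihood ratio $d\nu_{x'}/d\nu_x$ is decreasing in $z$. So the numerator increases with $x$, and the denominator decreases. Thus $b$, and also $b-a$, is a concave function of $a$.

Given an ensemble, choose $r$ so that $a(r)$ is the ensemble average of $a$. By (3) and Jensen's inequality, $R\le a(r)$ and $R'\le b(r)-a(r)$. Two equiprobable antipodal inputs of Bloch length $r$ attain both bounds. Hence the formula of [1] is correct, and dimension two suffices for this channel.

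## VI. Summary and Discussion

For entanglement-breaking channels of input dimension $d\ge2$, formula (1) requires $d^2+1$ letters and local dimension $d^{\,d^2+1}$ in the worst case. There, sharing a separate purification for every letter is optimal. With tolerance $\delta$, the worst-case dimension is $d^{\Theta(\log(1/\delta))}$ in the range of Theorem 2(b).

### A. Single Letterization

The capacity region remains computable, and the ensemble form (3) has only $O(d^4)$ real parameters. The large dimension is the price of producing all signal states from one source, letter by letter. Our lower bounds do not apply to the entanglement consumed by general block codes.

### B. Remaining Questions

Theorem 1 is an existence result and gives no estimate of the rate lost below the exact dimension. The channel in Theorem 2(b) is explicit, but the constants are far from optimized. That bound also survives taking the convex hull of $\mathcal R^{d_0}$, because (16) is linear in the rates. We have not determined the order of $\log\Delta(d,\delta)$ for $0<\delta<e^{-d^{1/8}}$.

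## Appendix A: Proofs of the Lemmas

### 1. Proof of Lemma 4

A rank-one measurement leaves $GE$ in a pure state. Therefore
$$I(G;Y)=H(AE)-H(E|Y)=H(A)-I(A;E)+I(Y;E).$$
Taking $E$ trivial gives the first assertion. It also follows that the left side of (5) equals
$$D(\tau_{AE}\|\sigma\otimes\tau_E)-D(\tau_{YE}\|\mathcal M(\sigma)\otimes\tau_E).$$

The recovery theorem of [15] states that, when $\operatorname{supp}\rho\subseteq\operatorname{supp}\rho'$,
$$D(\rho\|\rho')-D(\mathcal E(\rho)\|\mathcal E(\rho'))\ge-2\log\big\|\sqrt\rho\sqrt{\mathcal V\mathcal E(\rho)}\big\|_1.$$
Here $\mathcal V$ is a fixed probability average of the rotated Petz maps of $(\rho',\mathcal E)$. The right side is at least $\frac14\|\rho-\mathcal V\mathcal E(\rho)\|_1^2$.

Restrict $E$ to the support of $\tau_E$. The powers of $\tau_E$ cancel in the recovery map, so $\mathcal V\mathcal E=\Phi\otimes\mathrm{id}_E$, where
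$$\Phi(\omega)=\mathbb E_u\big[\sigma^{1/2-iu}K(\omega)\sigma^{1/2+iu}\big].$$
This is a measure-and-prepare channel, $\Phi(\omega)=\sum_y\operatorname{Tr}(M_y\omega)\,\omega_y$. It fixes $\sigma$, and (4) gives $\Phi(\omega_y)\ge c\sigma$. Hence $\Phi^2-c\sigma\operatorname{Tr}(\cdot)$ is completely positive and multiplies traces by $1-c$.

Put $\Theta=\tau_{AE}-\sigma\otimes\tau_E$, and let $\Phi$ act on $A$. Since $\operatorname{Tr}_A\Theta=0$, we have $\|\Phi^2\Theta\|_1\le(1-c)\|\Theta\|_1$. Thus
$$c\|\Theta\|_1\le\|\Theta-\Phi^2\Theta\|_1\le2\|\Theta-\Phi\Theta\|_1=2\|\tau_{AE}-\Phi\tau_{AE}\|_1,$$
which proves (5). ∎

### 2. Proof of Lemma 5

The entries of all the $\lambda_x$ and $\gamma_x$ generate a free abelian subgroup of the positive reals, of finite rank. Its rational group algebra is a Laurent polynomial ring, hence a unique factorization domain. Write $[v]$ for the formal sum of the entries of a vector $v$ in this ring. Then $[\Lambda]=[\lambda_x][\gamma_x]$ for every $x$.

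The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. By hypothesis, the polytopes of the $[\lambda_x]$ are $(d-1)$-simplices with linearly independent direction spaces. A common factor of two different $[\lambda_x]$ therefore has a single point as its polytope, and is a unit. It follows that $\prod_x[\lambda_x]$ divides $[\Lambda]$.

The polytope of this product is affinely isomorphic to a product of $m$ simplices, so it has $d^m$ vertices. Adding a Minkowski summand refines the normal fan and cannot reduce the number of vertices. Hence $[\Lambda]$ has at least $d^m$ monomials. ∎

### 3. Proof of Lemma 6

Define $\phi(\xi)=\operatorname{Re}\sum_a\Lambda_a^{1+i\xi}$, so that $\phi(0)=1$. Let $\xi_j=\pi/\log n_j\le\xi_*\equiv\pi/\log n$. By (6),
$$\operatorname{Tr}\sigma_j^{1+i\xi_j}=2^{-1-i\xi_j}\big(1+n_j^{-i\xi_j}\big)=0.$$
The map $u\mapsto u^{1+i\xi_j}$ is $2$-Lipschitz on $[0,1]$. Hence $|\phi(\xi_j)|\le2\zeta$ for each index in the hypothesis.

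For $j'>j$, we have $\log n_{j'}-\log n_j\ge((j'-j)\log n-1)/n$. As $n_j,n_{j'}\le n^2$, this gives $\xi_j-\xi_{j'}\ge\xi_*(j'-j)/(8n)$. Taking every $\lfloor n/2k\rfloor$-th admissible index, we obtain $k$ nodes in $(0,\xi_*]$ with spacing at least $\xi_*/(32k)$. Their Lagrange basis polynomials satisfy
$$\sum_{a=1}^k|L_a(0)|\le\sum_{a=1}^k\frac{(32k)^{k-1}}{(a-1)!(k-a)!}=\frac{(64k)^{k-1}}{(k-1)!}\le\frac{174^k}{64}.$$

Let $Z=-\log\Lambda_a$, with $a$ drawn from $\Lambda$. Then $\Pr(Z>z)\le n^{k/35}e^{-z}$. So $Z$ is stochastically dominated by $k\log n/35$ plus a standard exponential variable, and
$$|\phi^{(k)}|\le\mathbb EZ^k\le(k\log n/35+k)^k\le(2k\log n/35)^k.$$
The interpolation remainder at zero is thus at most $(2\pi k/35)^k/k!\le(2\pi e/35)^k<\frac12$. We conclude that $1\le2\zeta\cdot174^k/64+\frac12$. ∎

### 4. Proof of Lemma 7

We repeat an extraction that succeeds with constant probability. Repetition until success is also used in quantum correlated sampling [16].

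Put $s=\log d$, and let $\mu$ give mass $\lambda_i$ to the point $-\log\lambda_i$. Let $P_0$ be the law on $[0,\infty)$ with density $\min(1,e^{2s-z})/(2s+1)$, and let $Q_0$ be uniform on $[0,s]$. The density of $\mu*Q_0$ is
$$\mu([z-s,z])/s\le\min(1,e^{2s-z})/s.$$
Since $(2s+1)/s\le4$, we can write $P_0=\frac14\mu*Q_0+\frac34P_1$ for a law $P_1$ on $[0,\infty)$.

Let $P$ be the $k$-fold convolution of $P_0$, shifted by $\log M$. It does not depend on $\lambda$. Expanding the convolution gives
$$P=(1-\epsilon)\,\mu*Q+\epsilon Q',\tag{18}$$
for laws $Q,Q'$ on $[\log M,\infty)$. Also $\int e^{z/2}dP_0\le2d$. By Markov's inequality, $P$ has mass at most $1/M$ above $z_0=3\log M+2k\log(2d)$.

We convert measures to vectors through spectral counting functions, as in [17]. For a vector $v$, a finite measure $\nu$, and $u>0$, define
$$\mathsf N_v(u)=|\{i:v_i>u\}|,\qquad\mathsf N_\nu(u)=\int e^z\,\mathbf 1[e^{-z}>u]\,d\nu(z).$$
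Their integrals are the respective total masses. Moreover, $\operatorname{dist}(v,v')=\|\mathsf N_v-\mathsf N_{v'}\|_{L^1}$, as both sides equal the area between the same two staircases.

If $\nu$ is supported on $[\log M,z_1]$, then $\lfloor\mathsf N_\nu\rfloor$ agrees almost everywhere with the counting function of a vector with at most $e^{z_1}$ entries. The rounding error in $L^1$ is at most $1/M$, because $\mathsf N_\nu$ vanishes for $u\ge1/M$.

Apply this to $P$ truncated at $z_0$, and to sufficiently long truncations of $(1-\epsilon)Q$ and $\epsilon Q'$. We obtain vectors $v,v_1,v_2$, each with counting-function error and mass deficit at most $2/M$. The vector $v$ has at most $M^3(2d)^{2k}$ entries and does not depend on $\lambda$.

Convolution with $\mu$ and tensoring with $\lambda$ both send $\mathsf N(u)$ to $\sum_{i:\lambda_i>0}\mathsf N(u/\lambda_i)$. This map is an $L^1$ contraction. By (18), $\operatorname{dist}(v,\lambda\otimes v_1\oplus v_2)\le6/M$.

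Finally, rescale the three vectors to masses $1$, $1-\epsilon$, and $\epsilon$, replacing a zero vector by a single entry. This costs at most another $6/M$. ∎

## Appendix B: Proof of (P2)

If (P2) fails, there are states as in (P2) and Hermitian matrices $C_0,\dots,C_r$, not all zero, such that
$$F(\psi)=\operatorname{Tr}C_0\psi+\sum_{x=1}^r\operatorname{Tr}(C_x\psi)\log(d\operatorname{Tr}\rho_x\psi)$$
vanishes at every $\psi_y$.

First, no such $F$ vanishes on all of $\Omega$. Suppose it did. Put $\rho_0=\mathbb 1/d$ and $v(s)=a+sb$, for $a,b\in\mathbb C^d$ and real $s$. With $P_x(s)=\langle v|\rho_x|v\rangle$ and $S_x(s)=\langle v|C_x|v\rangle$, we would have
$$S_0(s)+\sum_{x=1}^rS_x(s)\big(\log P_x(s)-\log P_0(s)\big)=0.$$
For almost all $(a,b)$, the $P_x$ are pairwise non-proportional real quadratics without real roots. Their complex roots are therefore simple and distinct. Analytic continuation around a root of $P_x$, $x\ge1$, adds $2\pi iS_x$ to the identity. Hence $\langle a|C_x|a\rangle=0$ for almost all $a$. So $C_x=0$ for $x\ge1$, and then $C_0=0$, a contradiction.

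We finish with a dimension count due to Sontag [18]. The parameters $(\rho_x,C_x)$ range over a manifold of dimension at most $(2m+3)d^2$, and $F$ is jointly real analytic in them and in $\psi$. As $\Omega$ is connected, each zero in $\psi$ has finite order. At such a zero, some $\psi$-derivative of $F$ in a local chart, possibly $F$ itself, vanishes and has nonzero $\psi$-gradient.

The set of parameters and samples with $F(\psi_1)=\dots=F(\psi_N)=0$ is therefore covered by countably many submanifolds of codimension $N$. For $N>(2m+3)d^2$, its projection to $\Omega^N$ is null. ∎
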